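# On the Cost of Pre-Encoding Radical Upgrades in Epistemic Plausibility Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Epistemic plausibility models represent what agents know, what they believe, and how their beliefs respond to new information [3, 5]. Two standard responses are public announcement and radical upgrade. Neither adds expressive power: reduction axioms *pre-encode* every statement about an updated model as a static statement about the original one.

Demey [8] uses this fact to connect dynamics with bisimulation. He first obtains structural bisimulations for conditional belief in two ways, one relying mainly on a new modality and the other on constraints on the models. He then uses pre-encoding to show that bisimilar models remain equivalent after any sequence of announcements and upgrades. Later work has refined the notions of bisimulation and compared the expressive power of the static languages [1, 2]. This leaves open how long the pre-encodings have to be, and whether new modalities or constraints on the models can shorten them.

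In this paper we determine that length. With at least two agents, the shortest static equivalent of a formula of length $n$ has, in the worst case, length

$$2^{\Theta(n^2)}.$$

The reduction axioms of [8] attain this bound, so they are optimal up to the constant in the exponent. The lower bound uses either two agents and $O(n)$ proposition letters, or three agents and a fixed number of letters (nine, for the languages of [8]).

The lower bound withstands both of Demey's strategies. It holds already on finite models in which all states are equally plausible, and these satisfy both of his constraints. It also holds when the static language is enriched with arbitrary Boolean connectives and any set of *attitudes* of bounded arity. An attitude is an operator which, on such models, depends only on the combinations of truth values of its arguments that the agent considers possible.

The closest earlier bounds are singly exponential. Lutz [14] proved an exponential gap for public announcements over arbitrary Kripke models, and French, van der Hoek, Iliev and Kooi [10] proved one over S5 with at least four agents; see also [9]. No larger gap is possible there, since announcements can be eliminated at cost $2^{O(n)}$. Liberatore [13] observed that $n$ radical upgrades can create $2^n$ plausibility levels, and derived exponential gaps between representations of orders. We use his observation as one ingredient. Larger gaps are known for quantifiers over model changes [7], but to our knowledge no superexponential lower bound was known for announcements and upgrades. Allowing arbitrary connectives in the static language is a real strengthening, since even $\leftrightarrow$ can shorten modal formulas exponentially [6, 15].

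Section 2 recalls the models and the reduction axioms. In Section 3 we prove the upper bound and construct the hard formulas, and in Section 4 we prove the lower bound. Section 5 shows that two of its hypotheses are needed. For a language containing the hard formulas, the cost falls to $2^{O(n)}$ if we add one binary operator that is not an attitude, or if there is a single agent and the models are uniform.

## 2 Epistemic plausibility models

We follow the notation of [8]. Fix a set $G$ of agents and a countably infinite set of proposition letters.

**Definition 1.** An *epistemic plausibility model* $\mathbb M$ consists of a non-empty set $W$ of states, a valuation, an equivalence relation $\sim_i$ for each $i\in G$, and a well-founded pre-order $\le_{i,w}$ on $W$ for each $i\in G$ and $w\in W$. Lower states are more plausible. The class $[w]_{\sim_i}$ is the *$i$-cell* of $w$. The model is

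- *uniform* if $w\sim_i v$ implies ${\le_{i,w}}={\le_{i,v}}$;
- *locally connected* if $w\sim_i v$ implies $w\le_{i,w}v$ or $v\le_{i,w}w$;
- *flat* if every $\le_{i,w}$ is $W\times W$.

Flat models are uniform and locally connected.

**Definition 2.** At a state $w$ of $\mathbb M$:

- $K_i\chi$ holds iff $\chi$ holds throughout $[w]_{\sim_i}$;
- $B_i^\alpha\chi$ holds iff $\chi$ holds at all $\le_{i,w}$-minimal elements of $[\![\alpha]\!]^{\mathbb M}\cap[w]_{\sim_i}$;
- $B_i^+\chi$ holds iff $\chi$ holds at all $v\sim_i w$ with $v\le_{i,w}w$;
- $[>_i]\chi$ holds iff $\chi$ holds at all $v\sim_i w$ with $v<_{i,w}w$;
- $[!\varphi]\chi$ holds iff $\varphi$ fails at $w$, or $\chi$ holds at $w$ in the restriction of $\mathbb M$ to $[\![\varphi]\!]^{\mathbb M}$;
- $[\Uparrow\varphi]\chi$ holds iff $\chi$ holds at $w$ in $\mathbb M{\Uparrow}\varphi$. In this model every order places the states of $[\![\varphi]\!]^{\mathbb M}$ strictly below all others, and is unchanged within each of the two parts.

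We write $B_i$ for $B_i^\top$ and $\hat K_i$ for $\neg K_i\neg$. Languages are named after their operators, with $B^c$ for conditional belief, and have the connectives $\top,\neg,\wedge$. The *length* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. Here $B_i^\alpha\chi$, $[!\varphi]\chi$ and $[\Uparrow\varphi]\chi$ each have two immediate subformulas.

The following are the usual Boolean reduction axioms, together with those of [8, Facts 5 and 30].

**Fact 3.** Write $\chi^!$ for $[!\varphi]\chi$ and $\chi^\Uparrow$ for $[\Uparrow\varphi]\chi$, and let $\Box_i$ be $B_i^+$ or $[>_i]$. Both dynamic operators preserve $\top$ and distribute over $\wedge$, and the following are valid:

$$
\begin{array}{ll}
p^!\leftrightarrow(\varphi\to p) & p^\Uparrow\leftrightarrow p\\
(\neg\chi)^!\leftrightarrow(\varphi\to\neg\chi^!) & (\neg\chi)^\Uparrow\leftrightarrow\neg\chi^\Uparrow\\
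(K_i\chi)^!\leftrightarrow(\varphi\to K_i\chi^!) & (K_i\chi)^\Uparrow\leftrightarrow K_i\chi^\Uparrow\\
(\Box_i\chi)^!\leftrightarrow(\varphi\to \Box_i\chi^!)\qquad & (B_i^\alpha\chi)^!\leftrightarrow(\varphi\to B_i^{\varphi\wedge\alpha^!}\chi^!)
\end{array}
$$

$$
\begin{aligned}
(B_i^\alpha\chi)^\Uparrow&\leftrightarrow\big(\hat K_i(\varphi\wedge\alpha^\Uparrow)\wedge B_i^{\varphi\wedge\alpha^\Uparrow}\chi^\Uparrow\big)\vee\big(\neg\hat K_i(\varphi\wedge\alpha^\Uparrow)\wedge B_i^{\alpha^\Uparrow}\chi^\Uparrow\big)\\
(\Box_i\chi)^\Uparrow&\leftrightarrow\big(\varphi\to\Box_i(\varphi\to\chi^\Uparrow)\big)\wedge\big(\neg\varphi\to(\Box_i(\neg\varphi\to\chi^\Uparrow)\wedge K_i(\varphi\to\chi^\Uparrow))\big)
\end{aligned}
$$

## 3 The cost of pre-encoding

We begin by measuring the translation that Fact 3 provides.

**Theorem 4.** Every formula of $\mathcal L(K,B^c,B^+,[>],!,\Uparrow)$ of length $n$ is equivalent, on all models, to a formula of $\mathcal L(K,B^c,B^+,[>])$ of modal depth at most $n$ and length at most $2^{2n^2+O(n)}$.

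*Proof.* Let $\varphi$ and $\chi$ be static, of modal depths $D'$ and $D$, where the condition of a belief counts as lying under the modality. Push $[!\varphi]$ or $[\Uparrow\varphi]$ through $\chi$. Each axiom replaces one symbol of $\chi$ by boundedly many symbols and copies of $\varphi$. It uses each immediate subformula once if the symbol is Boolean, and at most four times if it is a modality. So the result has length at most $C4^D|\varphi||\chi|$, for an absolute constant $C\ge2$. No axiom nests two modalities, so the result has modal depth at most $D+D'$.

Now translate a formula of length $n$ from the inside out, and put $\Delta=C4^n$. By induction, the translation of each subformula $\eta$ has modal depth at most $|\eta|$ and length at most $\Delta^{|\eta|}$. The static steps are immediate, and a dynamic step gives length at most $\Delta\cdot\Delta^{|\varphi|}\cdot\Delta^{|\chi|}$. Finally, $\Delta^n=2^{2n^2+O(n)}$. □

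Conditional belief can then be removed, on the appropriate models, by either of the definitions in [8, Theorems 22 and 27]. These use each argument at most three times, so they cost only a further factor $O(3^n)$.

We next specify the static languages to which the lower bound applies.

**Definition 5.** The *pattern* of $\chi_1,\dots,\chi_m$ at a state is the tuple of their truth values there. An $m$-ary operator $O_i$ is an *attitude* of agent $i$ if, in finite flat models, the truth value of $O_i(\chi_1,\dots,\chi_m)$ at $w$ is a fixed function of the set of patterns that occur in $[w]_{\sim_i}$. An *attitude language of arity $r$* is generated from the letters by any set of Boolean connectives and any set of attitudes with at most $r$ arguments.

Nothing is required of an attitude on other models. On flat models, $B_i^\alpha\chi$, $B_i^+\chi$ and $[>_i]\chi$ are equivalent to $K_i(\alpha\to\chi)$, $K_i\chi$ and $\top$ respectively. So $\mathcal L(K,B^c,B^+,[>])$ is an attitude language of arity 2. It remains one if we add knowing whether, strong belief, or the degrees of belief of [1].

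Until the end of Section 4, fix $r\ge2$ and $k,d\ge1$, and put

$$Q=2^r,\qquad c=Q+2,\qquad N=2^k.$$

We use agents $0,1,2$ and letters $p,e,s,q_1,\dots,q_c,\ell_1,\dots,\ell_k$.

**Definition 6.** Let $e_m$ be $e$ for even $m$ and $\neg e$ for odd $m$. Put

$$\delta_0=p,\qquad \delta_m=[\Uparrow(e_m\wedge\delta_{m-1})]\bigwedge_{\kappa=1}^c\neg B_{m\bmod 2}\neg q_\kappa .$$

With $\mathit{read}=\hat K_2B_0s$ and $\mathit{tick}=\hat K_1B_0s\wedge(s\leftrightarrow\neg B_0s)$, define

$$
\varphi_{k,d}=[\Uparrow\ell_1]\cdots[\Uparrow\ell_k]\,\delta_d,\qquad
\varphi'_{k,d}=[\Uparrow K_1s]\,\big([\Uparrow\mathit{read}][\Uparrow\mathit{tick}]\big)^k\,\delta_d .
$$

For fixed $r$, both formulas have length $O(k+d)$. The first mentions two agents. The second mentions three agents and $2^r+5$ letters.

We evaluate these formulas on layered multigraphs, whose edges will be states and whose nodes will be cells. A *label* is a pair $\lambda=(\rho,\kappa)$ of a *rank* $\rho\in\{0,\dots,N-1\}$ and a *colour* $\kappa\in\{1,\dots,c\}$. The $m$-th *digit* of a rank is its binary digit of weight $2^{m-1}$.

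A *vector* is an element $t$ of $\{0,\dots,N-1\}^c$. It *admits* $(\rho,\kappa)$ if $t_\kappa\le\rho$. We write $\bar j$ for $(j,\dots,j)$, and $T$ for the set of non-constant vectors. Every vector admits some label, and every label is admitted by some member of $T$.

**Definition 7.** Let $\sigma=(j_1,\dots,j_h)$, where $0\le h\le d$ and each $j_m\in\{0,\dots,N-2\}$. The graph of $\sigma$ has *levels* $X_0,\dots,X_d$, taken as disjoint copies of the following sets:

- $X_0=\{a_0,z_0\}$;
- $X_m=T\cup\{a_m\}$, where $a_m=\bar j_m$, for $1\le m\le h$;
- $X_m=\{z_m\}$ for $m>h$.

The nodes $a_0$ and $z_m$ are not vectors. For $1\le m\le d$, the *edges of height $m$* are all triples $(x,\lambda,y)$ with $x\in X_m$, $y\in X_{m-1}$ and $\lambda$ a label, with one exception: if $x$ is a vector, then $(x,\lambda,a_{m-1})$ is an edge only when $x$ admits $\lambda$.

**Definition 8.** The finite flat model $\mathbb M_\sigma$ has as its states these edges and some *clock states*. For each $1\le m\le k$ there are clock states $s_m$ and $o_m$, and a clock state $b_{m,\rho}$ for each rank $\rho$ whose $m$-th digit is 0. The cells are as follows.

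- For $x\in X_m$, the edges incident with $x$ form a cell of agent $m\bmod2$, which we also call $x$.
- The states $s_m$, $o_m$ and all $b_{m,\rho}$ form a 0-cell $P_m$.
- For $m<k$, the set $\{o_m,s_{m+1}\}$ is a 1-cell.
- The edges of rank $\rho$ and all $b_{m,\rho}$ form a 2-cell $R_\rho$.
- All remaining cells of agents $0,1,2$ are singletons.

The letter $p$ is true at the edges incident with $a_0$, $e$ at the edges of even height, $q_\kappa$ at the edges of colour $\kappa$, $\ell_m$ at the edges whose rank has $m$-th digit 0, and $s$ at the states $s_m$. Letters are false everywhere else.

We identify cells of different models when they have the same agent and the same name. Any further agent in $G$ receives the cells of agent 2, and its attitudes are treated as attitudes of agent 2. If $G=\{0,1\}$, we simply forget $\sim_2$. The clock states and agent 2 are needed only for $\varphi'_{k,d}$.

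**Theorem 9.** Let $\sigma$ have length $d$. Each of $\varphi_{k,d}$ and $\varphi'_{k,d}$ holds at an edge $(x,\lambda,y)$ of height $d$ in $\mathbb M_\sigma$ iff $x=a_d$.

*Proof.* After any sequence of upgrades of a flat model, all the orders $\le_{i,w}$ are one and the same total pre-order. We first show that both prefixes order the edges by rank. For $[\Uparrow\ell_1]\cdots[\Uparrow\ell_k]$ this holds because later upgrades take priority.

For the other prefix, note that $B_0s$ is constant on each $P_m$ and false elsewhere. Call $P_m$ *on* if $B_0s$ holds there. Upgrading with a formula that is false at $s_m$ cannot switch $P_m$ on. Since $K_1s$ holds only at $s_1$, exactly $P_1$ is on after the first upgrade.

Suppose that exactly $P_m$ is on. Then $\mathit{read}$ agrees with $\ell_m$ on the edges, holds throughout $P_m$, and fails at every $s_{m'}$ with $m'\ne m$. Upgrading with it therefore acts on the edges as $\Uparrow\ell_m$ does, and leaves exactly $P_m$ on. Next, $\mathit{tick}$ holds exactly on $P_m\setminus\{s_m\}$ and, if $m<k$, at $s_{m+1}$. Upgrading with it preserves the order of the edges and, if $m<k$, leaves exactly $P_{m+1}$ on. So this prefix also orders the edges by rank.

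Let $\mathbb M'$ be the model after either prefix. We show by induction that, in $\mathbb M'$, the formula $\delta_m$ holds at an edge incident with $x\in X_m$ iff $x=a_m$. For $m=0$ this is the definition of the valuation.

Let $m\ge1$. The cell $x$ contains only edges of heights $m$ and $m+1$. By the induction hypothesis, those satisfying $e_m\wedge\delta_{m-1}$ are the edges $(x,\lambda,a_{m-1})$, and there is at least one. After the upgrade with this formula, the most plausible states of the cell are those of these edges that have rank $\min_\kappa x_\kappa$. Colour $\kappa$ occurs among them iff $x_\kappa$ attains this minimum. So all colours occur iff $x$ is constant, that is, iff $x=a_m$. □

## 4 The lower bound

Fix a formula $\psi$ of an attitude language of arity $r$. We will choose $j_1,j_2,\dots$ one at a time. At each stage we count the parts of $\psi$ that distinguish $a_h$ from all other nodes on its level. A suitable next choice divides this count by $N^{\Omega(1)}$. If $\psi$ is to agree with the formulas of Theorem 9, the count must still be positive after $d-1$ choices.

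### 4.1 Gates

**Definition 10.** A *gate* is an occurrence in $\psi$ of a subformula $O_i(\chi_1,\dots,\chi_m)$, with $O_i$ an attitude, or an occurrence of the letter $p$. Its *agent* is $i$ in the first case and 0 in the second. The *children* of a gate are the maximal gates strictly inside it. Its *$i$-children* are those with agent $i$.

Let $X$ be a cell of the agent of $g$. The *value* $\mathrm{val}(g,X)$ is the set of patterns of the arguments of $g$ that occur in $X$. If $g$ is an occurrence of $p$, it is instead the truth value of $p$, which is constant on the 0-cells of our models.

For a cell $X$ of any agent $i$, the *input* $\mathrm{in}(g,X)$ is the tuple of values at $X$ of the $i$-children of $g$.

A gate has at most $Q$ possible patterns and at most $2^Q$ possible values. Its value at a cell determines its truth value there. Its arguments are Boolean combinations of its children and of letters other than $p$. This gives the following.

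**Fact 11.** The pattern of a gate $g$ at a state $w$ is a function, independent of the model, of the letters other than $p$ that hold at $w$ and of the inputs of $g$ at the three cells of $w$. For an edge $(x,\lambda,y)$ of rank $\rho$, these letters depend only on $\lambda$ and the height, and the three cells are $x$, $y$ and $R_\rho$.

Write $g'\prec g$ if $g'$ is, or lies inside, a child of $g$ whose agent differs from that of $g$. This is a strict partial order, and each set $\{g':g'\prec g\}$ is closed under taking children.

The order is a forest. Indeed, suppose $g'\prec g_1$ and $g'\prec g_2$ with $g_1\neq g_2$, say with $g_1$ inside $g_2$. The child of $g_2$ containing $g'$ also contains $g_1$, so $g_1\prec g_2$. In particular, incomparable gates have no common lower bound.

**Definition 12.** A gate $g$ *isolates* $a_h$ in a model if its agent is $(h+1)\bmod2$ and

$$\mathrm{in}(g,a_h)\ne\mathrm{in}(g,y)\quad\text{for all }y\in X_h\setminus\{a_h\}.$$

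For $\sigma$ of length $h$, let $I(\sigma)$ be the set of gates that isolate $a_h$ in $\mathbb M_\sigma$. Let $\mu(\sigma)$ be the number of $\prec$-minimal elements of $I(\sigma)$.

### 4.2 Adding a level

In Claims 13 to 18, we fix $1\le h\le d$ and a sequence $\sigma$ of length $h-1$. We put $a=a_{h-1}$ and $i=h\bmod2$, and let $j$ range over $\{0,\dots,N-2\}$.

We pass from $\mathbb M_\sigma$ to $\mathbb M_{\sigma j}$ through an intermediate model $\mathbb M^\circ$, defined like $\mathbb M_\sigma$ but with $X_h=T$. It does not depend on $j$. The model $\mathbb M_{\sigma j}$ arises from it by adding the node $\bar j$ on level $h$, together with its edges.

**Claim 13.** Let $D$ be a set of gates that is closed under taking children and disjoint from $I(\sigma)$. Let $\mathbb M'$ be $\mathbb M^\circ$ or $\mathbb M_{\sigma j}$. Let $\pi$ send every node of level $h$ to $z_h$ and fix all other cells. Then for all $g\in D$ and all cells $X$ of its agent,

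$$\mathrm{val}^{\mathbb M'}(g,X)=\mathrm{val}^{\mathbb M_\sigma}(g,\pi X).$$

*Proof.* We use induction on $g$; the case of $p$ is clear. Extend $\pi$ to states by applying it to the endpoints of edges and fixing the clock states. By the induction hypothesis and Fact 11, $g$ has the same pattern at $w$ in $\mathbb M'$ as at $\pi w$ in $\mathbb M_\sigma$.

The map $\pi$ sends each cell $X$ into $\pi X$. Since every label is admitted by some member of $T$, it sends $X$ onto $\pi X$ whenever $X$ is not a node of level $h$. This settles such cells.

If $X$ is a node of level $h$, then $g$ has agent $i$, and the only states of $\pi X$ that can be missed have the form $(z_h,\lambda,a)$. Since $g\notin I(\sigma)$, there is $y\in X_{h-1}\setminus\{a\}$ with $\mathrm{in}(g,y)=\mathrm{in}(g,a)$ in $\mathbb M_\sigma$. The edge $(z_h,\lambda,y)$ has the same pattern as $(z_h,\lambda,a)$, and it is not missed. □

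We now use $\mathbb M^\circ$ to predict the values at a new node. For each gate $u$ of agent $i$ and each vector $t$, constant or not, we define a value $f_u(t)$ by recursion on $u$. For a gate $g$ of any agent, $\mathbf f_g(t)$ denotes the tuple of the $f_u(t)$ over the $i$-children $u$ of $g$.

If $u$ is an occurrence of $p$, let $f_u(t)$ be "false". Otherwise, consider the edges that $t$ would have as a node of level $h$:

1. the edges $(t,\lambda,y)$ with $y\ne a$ and, if $h<d$, the edges $(z_{h+1},\lambda,t)$, for all labels $\lambda$;
2. the edges $(t,\lambda,a)$, for the labels $\lambda$ admitted by $t$.

Given a possible input $\mathbf v$ at $t$, compute the pattern of $u$ at each of these edges by Fact 11, taking the inputs at the other two cells from $\mathbb M^\circ$. The edges in (1) yield a set $E_u(\mathbf v)$ of patterns. The edge in (2) with label $\lambda$ yields a pattern $\epsilon_u(\mathbf v,\lambda)$. Neither depends on $t$. Put

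$$H_u(\mathbf v,t)=E_u(\mathbf v)\cup\{\epsilon_u(\mathbf v,\lambda): t\text{ admits }\lambda\},\qquad f_u(t)=H_u(\mathbf f_u(t),t).$$

By induction, $f_u(t)=\mathrm{val}^{\mathbb M^\circ}(u,t)$ for $t\in T$. Also, for fixed $\mathbf v$, the set $H_u(\mathbf v,t)$ can only shrink as the coordinates of $t$ increase.

**Definition 14.** A *probe* is a gate that isolates $a$ in $\mathbb M^\circ$; it necessarily has agent $i$. A gate $g$ whose agent is not $i$ *detects* $j$ if there is a label $\lambda$, admitted by $\bar j$, such that no $t\in T$ both admits $\lambda$ and satisfies $\mathbf f_g(t)=\mathbf f_g(\bar j)$.

Suppose that $u$ begins with an attitude of agent $i$ and is not a probe. Then some $y\in X_{h-1}\setminus\{a\}$ gives it the same input as $a$ does, so $\epsilon_u(\mathbf v,\lambda)\in E_u(\mathbf v)$ for all $\mathbf v$ and $\lambda$. Since $f_u$ is constant for occurrences of $p$, we obtain:

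$$\text{if } u \text{ has agent } i \text{ and is not a probe, then } f_u(t)\text{ is determined by }\mathbf f_u(t).\tag{$\dagger$}$$

**Claim 15.** The number $\mu(\sigma j)$ is at most the number of gates that detect $j$.

*Proof.* Let $D$ be a set of gates that is closed under taking children and contains no gate that detects $j$. We show by induction that every $g\in D$ has two properties:

- at the cells of $\mathbb M^\circ$, it has the same values in $\mathbb M_{\sigma j}$ as in $\mathbb M^\circ$;
- if its agent is $i$, its value at the new node $\bar j$ is $f_g(\bar j)$.

The case of $p$ is clear. For other gates, the induction hypothesis and Fact 11 show that the pattern at every old state is unchanged.

Suppose $g$ has agent $i$. The old $i$-cells gain no states, so the values there are unchanged. The value at $\bar j$ is $H_g(\mathbf f_g(\bar j),\bar j)=f_g(\bar j)$, by the induction hypothesis and the definition of $H_g$.

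Suppose $g$ has another agent, and consider a new edge with label $\lambda$. Since $g$ does not detect $j$, and $\bar j$ admits at least one label, there is $t\in T$ with $\mathbf f_g(t)=\mathbf f_g(\bar j)$. If $\bar j$ admits $\lambda$, we can choose $t$ to admit it too. Replacing the endpoint $\bar j$ by $t$ then gives an old edge. It has the same pattern as the new edge, and lies in the same cell for both agents other than $i$. So no cell of the agent of $g$ gains a pattern. This completes the induction.

Now let $g\in I(\sigma j)$, so that $g$ has agent $1-i$. Suppose that no $g'\preceq g$ detects $j$. The set $D=\{g':g'\prec g\}$ contains the $i$-children of $g$. By the above, in $\mathbb M_{\sigma j}$ we have $\mathrm{in}(g,t)=\mathbf f_g(t)$ for all $t\in X_h$. Since $g$ does not detect $j$, some $t\in T$ gives it the same input as $\bar j=a_h$ does. This contradicts $g\in I(\sigma j)$.

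So for each minimal element $g$ of $I(\sigma j)$, some $g'\preceq g$ detects $j$. Distinct minimal elements are incomparable, and therefore yield distinct gates $g'$. □

### 4.3 Counting detections

For a gate $g$, let $C(g)$ be the set of gates reached from $g$ by passing one or more times to an $i$-child. If the agent of $g$ is not $i$, let $L(g)$ be the number of probes in $C(g)$. In the statements of the next three claims, $g$ ranges over gates whose agent is not $i$.

**Claim 16.** $\displaystyle\sum_{g:\,L(g)\ge2}L(g)\le2\mu(\sigma)$.

*Proof.* Let $S$ be the upward closure of $I(\sigma)$ under $\preceq$. It is a forest with $\mu(\sigma)$ leaves.

Every probe $u$ belongs to $S$. Otherwise Claim 13 applies to $\{g':g'\prec u\}$, which contains the $(1-i)$-children of $u$. The inputs of $u$ on level $h-1$ are then the same in $\mathbb M_\sigma$ as in $\mathbb M^\circ$. Hence $u\in I(\sigma)$, a contradiction.

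If $u\in C(g)$, then $u\prec g$. Every gate strictly between them in the syntax tree has agent $i$, as does its child in the direction of $u$. So $g$ is the immediate $\prec$-successor of $u$. Consequently, a gate $g$ with $L(g)\ge2$ lies in $S$ and has $\deg(g)\ge L(g)$ immediate predecessors there. In particular, $L(g)\le2(\deg(g)-1)$. In a finite forest, the sum of $\deg-1$ over the non-leaves is at most the number of leaves. □

Claim 16 gives no control over gates with a single probe, since these may form long chains. The colours were introduced to deal with them. Write $\bar j^\kappa$ for the vector obtained from $\bar j$ by adding 1 to coordinate $\kappa$. It belongs to $T$, and it admits the same labels as $\bar j$, except for $(j,\kappa)$.

**Claim 17.** If $L(g)\le1$, then $g$ detects no $j$.

*Proof.* Let $\bar j$ admit $\lambda$. If $L(g)=0$, then $\mathbf f_g$ is constant by $(\dagger)$, and any $t\in T$ that admits $\lambda$ will do.

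Otherwise, let $u$ be the only probe in $C(g)$. By $(\dagger)$, $\mathbf f_u$ has a constant value $\mathbf v$, and $\mathbf f_g(t)$ is determined by $f_u(t)$. For each pattern in $f_u(\bar j)\setminus E_u(\mathbf v)$, choose a label admitted by $\bar j$ that yields it. Together with $\lambda$, these are at most $Q+1$ labels. Since $c=Q+2$, some colour $\kappa$ is used by none of them. Then $\bar j^\kappa$ admits $\lambda$, and $f_u(\bar j^\kappa)=f_u(\bar j)$. Hence $\mathbf f_g(\bar j^\kappa)=\mathbf f_g(\bar j)$. □

For the remaining gates, we count changes of value along the chain $\bar0\le\bar1\le\cdots$. This is a version of the mind-change technique from bounded query complexity [4]. The polynomial bound is in the spirit of Gottlob's analysis of tree-shaped queries [11]. Put

$$A=Q2^Q,\qquad\gamma=2Q,$$

and note that $A+2\le2^\gamma$.

**Claim 18.** The gate $g$ detects at most $A\,L(g)^\gamma$ values of $j$.

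*Proof.* For a gate $u$ of agent $i$, let $\omega(u)$ be the number of probes in $C(u)\cup\{u\}$, and put

$$J(u)=\{\,j: f_{u'}(\bar j)\ne f_{u'}(\overline{j+1})\text{ for some }u'\in C(u)\cup\{u\}\,\}.$$

If $j\notin J(u)$, then $f_u$ is constant on the vectors $t$ with $\bar j\le t\le\overline{j+1}$ coordinatewise. This is trivial for $p$. For other gates, $\mathbf f_u$ has a constant value $\mathbf v$ on these vectors by induction, and $H_u(\mathbf v,t)$ lies between the equal sets $H_u(\mathbf v,\overline{j+1})$ and $H_u(\mathbf v,\bar j)$.

Thus, if $j\notin J(u)$ for every $i$-child $u$ of $g$, then $\mathbf f_g(\bar j^\kappa)=\mathbf f_g(\bar j)$ for all $\kappa$. Every label admitted by $\bar j$ is admitted by some $\bar j^\kappa$, so in this case $g$ does not detect $j$. The numbers $\omega(u)$ for these children add up to $L(g)$. It therefore suffices to prove

$$|J(u)|\le A\,\omega(u)^\gamma .$$

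We use induction on $u$. List its $i$-children as $u_1,\dots,u_m$, so that the numbers $\omega_l=\omega(u_l)$ are non-increasing. If $m=0$, omit all terms referring to children below. If $u$ is not a probe, then $J(u)=\bigcup_lJ(u_l)$ by $(\dagger)$, and the bound follows.

Let $u$ be a probe, and put $J'=J(u_2)\cup\dots\cup J(u_m)$. Cut $\{0,\dots,N-1\}$ between $j$ and $j+1$ for each $j\in J'$. On each of the resulting $|J'|+1$ intervals, only the first component of $\mathbf f_u(\bar j)$ can vary. So this tuple takes at most $2^Q$ values on each interval.

Consider $j\in J(u)\setminus\bigcup_lJ(u_l)$. The tuples $\mathbf f_u(\bar j)$ and $\mathbf f_u(\overline{j+1})$ have a common value $\mathbf v$, and

$$H_u(\mathbf v,\overline{j+1})\subsetneq H_u(\mathbf v,\bar j).$$

For fixed $\mathbf v$ this happens for at most $Q$ values of $j$, because these sets decrease with $j$ and have at most $Q$ elements. So each interval contains at most $Q2^Q=A$ such $j$. By the induction hypothesis,

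$$|J(u)|\le|J(u_1)|+|J'|+A(|J'|+1)\le A\Big(\omega_1^\gamma+(A+1)\sum_{l\ge2}\omega_l^\gamma+1\Big).$$

For $x\ge y\ge0$, the binomial theorem gives

$$(x+y)^\gamma\ge x^\gamma+(2^\gamma-1)y^\gamma\ge x^\gamma+(A+1)y^\gamma.$$

Applying this with $y=\omega_2,\dots,\omega_m$ in turn, we get $|J(u)|\le A\big((\sum_l\omega_l)^\gamma+1\big)\le A\,\omega(u)^\gamma$. □

We can now combine the claims.

**Theorem 19.** Let $\psi$ belong to an attitude language of arity $r$. If $\psi$ is equivalent to $\varphi_{k,d}$ or to $\varphi'_{k,d}$ on all finite flat models, or even just on the models $\mathbb M_\sigma$ with $\sigma$ of length $d$, then

$$|\psi|\ \ge\ \Big(\tfrac14\,(2^k-1)^{1/2^{r+1}}\Big)^{d-1}.$$

*Proof.* Let $\sigma$ have length less than $d$. There are $N-1$ choices of $j$. By Claim 18 and $A\le2^\gamma$, the number of them that a gate $g$ detects is at most

$$\min\{N-1,\ A\,L(g)^\gamma\}\le(N-1)^{1-1/\gamma}\big(A\,L(g)^\gamma\big)^{1/\gamma}\le2(N-1)^{1-1/\gamma}L(g).$$

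By Claim 17, only gates with $L(g)\ge2$ detect anything. Claims 15 and 16 therefore give

$$\sum_j\mu(\sigma j)\le4(N-1)^{1-1/\gamma}\mu(\sigma).$$

Hence some $j$ satisfies $\mu(\sigma j)\le4(N-1)^{-1/\gamma}\mu(\sigma)$. For the empty sequence, $\mu$ is at most $|\psi|$. Making $d-1$ such choices, we obtain $\sigma$ of length $d-1$ with

$$\mu(\sigma)\le\big(4(N-1)^{-1/\gamma}\big)^{d-1}|\psi|.$$

Since $\gamma=2^{r+1}$, it remains to show that $\mu(\sigma)\ge1$.

Suppose that $I(\sigma)$ is empty. Apply Claim 13 to the set of all gates and the model $\mathbb M_{\sigma0}$. Every gate of agent $d\bmod2$ then has the same value at all nodes of level $d$. Choose a label $\lambda$, a node $t\in X_d\setminus\{a_d\}$ and a node $y\in X_{d-1}\setminus\{a_{d-1}\}$. The edges $(a_d,\lambda,y)$ and $(t,\lambda,y)$ satisfy the same letters, and they share their cells for the other two agents. So they agree on every gate, and hence on $\psi$. This contradicts Theorem 9. □

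**Theorem 20.** Suppose there are at least two agents. Let $\mathcal C$ be a class of epistemic plausibility models that contains all finite flat ones. Let $\mathcal S\supseteq\mathcal L(K,B^c,B^+,[>])$ be an attitude language of arity $r$. Let $\mathrm{cost}(n)$ be the least $m$ such that every formula of $\mathcal L(K,B^c,B^+,[>],!,\Uparrow)$ of length at most $n$ is equivalent on $\mathcal C$ to an $\mathcal S$-formula of length at most $m$. Then

$$\mathrm{cost}(n)=2^{\Theta(n^2)},$$

where the constant in the lower bound depends only on $r$. The lower bound is witnessed by two-agent formulas of $\mathcal L(B,\Uparrow)$ with $O(n)$ letters. If there are at least three agents, it is also witnessed by formulas of $\mathcal L(K,B,\Uparrow)$ with $2^r+5$ letters.

*Proof.* The upper bound is Theorem 4. The formulas $\varphi_{k,k}$ and $\varphi'_{k,k}$ have length at most $C_rk$, for a constant $C_r$. Apply Theorem 19 with $d=k=\lfloor n/C_r\rfloor$. □

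In particular, $\mathcal C$ may be the class of all models, of the uniform ones, or of the uniform and locally connected ones. The lower bound also applies to $\mathcal L(K,[>])$ and $\mathcal L(K,B^+)$, the two languages to which Demey reduces conditional belief.

Adding common knowledge to $\mathcal S$ does not affect the result. In $\mathbb M_\sigma$, any two nodes on adjacent levels are joined, and every node has edges of every rank. So two states that are connected through the relations of a group of agents are connected by such a path of length $O(k+d)$. On these models, each common knowledge operator can thus be replaced by a string of $O(k+d)$ knowledge operators, after which Theorem 19 applies.

## 5 Limits of the lower bound

The hard formulas belong to $\mathcal L(K,B^c,\Uparrow)$. We now describe two situations in which this language can be pre-encoded at singly exponential cost.

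### 5.1 Adding an operator that is not an attitude

The following operator reads "$\alpha$, and if possible $\beta$". The idea is familiar from preference queries in databases [12].

**Definition 21.** The formula $\alpha\triangleright_i\beta$ holds at $w$ iff $\alpha\wedge(\hat K_i(\alpha\wedge\beta)\to\beta)$ holds at $w$.

We take $\triangleright_i$ as a primitive binary operator. It is definable from knowledge, so it adds no expressive power and needs no new notion of bisimulation. It is not an attitude, since its truth value can vary within a cell of a flat model.

**Theorem 22.** Every formula of $\mathcal L(K,B^c,!,\Uparrow)$ of length $n$ is equivalent, on all models, to a formula of $\mathcal L(K,B^c,\triangleright)$ of length $2^{O(n)}$.

*Proof.* In the notation of Fact 3, the following are valid:

$$
\begin{aligned}
(B_i^\alpha\chi)^\Uparrow&\leftrightarrow B_i^{\alpha^\Uparrow\triangleright_i\varphi}\chi^\Uparrow\\
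(\alpha\triangleright_i\beta)^\Uparrow&\leftrightarrow\alpha^\Uparrow\triangleright_i\beta^\Uparrow\\
(\alpha\triangleright_i\beta)^!&\leftrightarrow\big(\varphi\to((\varphi\wedge\alpha^!)\triangleright_i\beta^!)\big)
\end{aligned}
$$

For the first, note that on a given $i$-cell the condition $\alpha^\Uparrow\triangleright_i\varphi$ agrees with $\varphi\wedge\alpha^\Uparrow$ if that formula holds somewhere in the cell, and with $\alpha^\Uparrow$ otherwise. These are the two cases in Fact 3. The other two equivalences hold because an upgrade leaves the cells unchanged, and an announcement intersects them with $[\![\varphi]\!]$.

Together with the remaining axioms for the connectives, $K_i$ and $B_i^\alpha$, these form a set of reduction axioms for $\mathcal L(K,B^c,\triangleright)$ that use each immediate subformula only once. Pushing a dynamic operator through $\chi$ now gives length at most $C|\varphi||\chi|$. So the proof of Theorem 4 goes through with a constant $\Delta$. □

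Theorem 19 therefore cannot be extended to arbitrary binary operators, even to those definable in $\mathcal L(K)$.

### 5.2 Assuming a single agent

**Theorem 23.** Every single-agent formula $\theta$ of $\mathcal L(K,B^c,\Uparrow)$ of length $n$ is equivalent, on uniform models, to a formula of $\mathcal L(K,B^c)$ of length $2^{O(n)}$.

*Proof.* Let $g$ range over the occurrences in $\theta$ of subformulas $K\chi$ and $B^\alpha\chi$. If $g$ lies in the scope of the upgrades $[\Uparrow\varphi_1],\dots,[\Uparrow\varphi_m]$, listed from the outside in, then it is evaluated in $\mathbb M{\Uparrow}\varphi_1\cdots{\Uparrow}\varphi_m$. Upgrades preserve uniformity. So in this model $g$ has a single truth value on the cell of the evaluation state $w$. Call this its *correct* value.

Let $\nu$ assign a truth value to each $g$. For an occurrence $\eta$ of a subformula, form the Boolean formula $\eta^\nu$ by deleting the upgrade operators and replacing the remaining maximal modal subformulas by their $\nu$-values. For $g=B^\alpha\chi$, put

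$$g_\nu=[\Uparrow\varphi_1^\nu]\cdots[\Uparrow\varphi_m^\nu]B^{\alpha^\nu}\chi^\nu,$$

and for $g=K\chi$ put $g_\nu=K\chi^\nu$.

Each $g_\nu$ has a static equivalent of length $O(n2^n)$. Indeed, upgrades can be dropped in front of Boolean formulas and in front of knowledge of Boolean formulas. Eliminating one upgrade therefore only replaces each belief operator by two belief operators and two knowledge operators, whose arguments remain Boolean and of length $O(n)$.

List the occurrences $g$ in post-order, visiting the formula of an upgrade before its scope. Then $g_\nu$ depends only on the values that $\nu$ gives to earlier occurrences. If those values are correct, the truth value of $g_\nu$ at $w$ is the correct value of $g$. By induction along the list, the formula

$$\bigwedge_{\nu(g)=\text{true}}g_\nu\ \wedge\bigwedge_{\nu(g)=\text{false}}\neg g_\nu$$

holds at $w$ iff $\nu$ is the correct assignment. For that assignment, $\theta^\nu$ agrees with $\theta$ at $w$. So we conjoin the displayed formula with $\theta^\nu$, take the disjunction over the at most $2^n$ assignments $\nu$, and replace each $g_\nu$ by its static equivalent. □

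## 6 Conclusion

We have shown that, with at least two agents, pre-encoding radical upgrades takes length $2^{\Theta(n^2)}$ in the worst case. No choice of reduction axioms can improve on those of [8] by more than a constant factor in the exponent. This remains so on uniform and locally connected models, and after adding any set of attitudes of bounded arity. The restriction to attitudes matters: for knowledge and conditional belief, one definable binary operator reduces the cost to $2^{O(n)}$.

Several questions remain. We have not determined the constant in the exponent, and our lower bound concerns formulas written as trees, without shared subformulas. We do not know whether two agents and a fixed number of letters suffice simultaneously. Finally, Theorems 22 and 23 do not cover safe belief, and we leave open whether they extend to it.
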